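# Mixed Superquantile Risk Envelopes: Nearly Optimal Decompositions and an Exact Closure Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk envelope of a mixture of superquantiles (CVaR) with levels in $[0,1)$ is the closure of a Bochner integral of superquantile envelopes. This paper determines, on an arbitrary probability space, which elements of the envelope lie in the integral itself and when the closure can be dropped. Every element has a decomposition into superquantile densities whose integrated norm is at most twice the least possible, simultaneously for all symmetric norms. The constant 2 is best possible, and an explicit formula gives the least integrated norm within the same factor. In $\mathcal L^p$, $1<p<\infty$, the integral is closed exactly when a certain series converges, and otherwise it is meagre in the envelope. For $p=2$ and a space that is not purely atomic, the criterion is $\int(1-\beta)^{-1/2}d\lambda(\beta)<\infty$, where $\lambda$ is the weighting measure.

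**Keywords:** superquantiles, conditional value-at-risk, spectral measures of risk, risk envelopes, risk identifiers, Aumann integral, rearrangement-invariant norms

## 1 Introduction

The superquantile, or conditional value-at-risk, of an integrable random variable $X$ at level $\beta\in[0,1)$ is a worst-case expectation:

$$\bar q_X(\beta)=\max_{Q\in\mathcal Q_\beta}E[XQ],\qquad \mathcal Q_\beta:=\{Q\mid 0\le Q\le 1/(1-\beta),\ E[Q]=1\}.$$

A probability measure $\lambda$ on $[0,1)$ combines these quantities into the mixed superquantile measure of risk

$$\mathcal R(X):=\int\bar q_X(\beta)\,d\lambda(\beta).$$

Second-order superquantiles arise when $\lambda$ is uniform on $(\alpha,1)$.

The main theorem of Rockafellar and Royset [12, Theorem 3.1] identifies the risk envelope of $\mathcal R$ in $\mathcal L^2$, on any probability space, as

$$\operatorname{cl}\Big\{\int q(\beta)\,d\lambda(\beta)\ \Big|\ q(\beta)\in\mathcal Q_\beta\ \ \lambda\text{-a.e.},\ \ \int\|q(\beta)\|_2\,d\lambda(\beta)<\infty\Big\}.\tag{1}$$

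It also gives weak compactness under the condition

$$\int(1-\beta)^{-1/2}\,d\lambda(\beta)<\infty.\tag{2}$$

The closure is removed in [12, Proposition 3.3] when $\lambda$ is nonatomic and $\int(1-\beta)^{-1}d\lambda(\beta)<\infty$.

More is known in $\mathcal L^1$. Cherny [5, Section 4] showed that every element of the envelope is a pointwise mixture of elements of the sets $\mathcal Q_\beta$, with no closure. For descriptions of the envelope through stochastic dominance, see also [4, 7, 11, 13]. Since $\|Q\|_2\le(1-\beta)^{-1/2}$ on $\mathcal Q_\beta$, Cherny's theorem already makes the closure in (1) superfluous under (2). In $\mathcal L^1$, however, all decompositions of a given $Q$ have integrated norm one. These results therefore do not tell how small $\int\|q(\beta)\|_2\,d\lambda(\beta)$ can be made, or whether it can be made finite when (2) fails.

Our aim is to answer those questions. We cut a given element $Q$ of the envelope into horizontal slices, at heights obtained by iterating one explicit map. The total norm of the slices determines the least integrated norm of a decomposition within a factor of 2. One decomposition achieves this accuracy for all symmetric norms at once, and no smaller factor is possible for such a statement. This yields an exact test for membership in the set inside the closure in (1).

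We then give necessary and sufficient conditions, in $\mathcal L^p$ with $1<p<\infty$ and on every probability space, for the closure to be superfluous and for the envelope to be weakly compact. Unless the space is purely atomic, (2) turns out to be *necessary* for dropping the closure in (1). On purely atomic spaces it need not be.

Several ingredients have precedents. Splitting a function that is majorized by a sum goes back to Lorentz and Shimogaki [10]. Cutting along a recursively defined sequence is a familiar device in the $K$-divisibility theory of Brudnyĭ and Krugljak [3]. Separating off the set where two convex functions touch parallels the irreducible decomposition of Beiglböck and Juillet [1]. The coupling we use is that of Jourdain and Margheriti [9]. To our knowledge, the two-sided estimate, its sharpness, the necessity of (2), and the criteria for general spaces are new.

Section 2 sets up envelopes, decompositions, and their costs. Section 3 contains the main theorem. Section 4 applies it to closure, compactness, and risk identifiers. The coupling lemma and the proof of sharpness are in the Appendix.

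## 2 Envelope Framework

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is an arbitrary probability space, $\lambda$ is a Borel probability measure on $[0,1)$, and $m$ is Lebesgue measure. With $\lambda$ we associate the functions

$$\varphi(u):=\int_{[0,u]}\frac{d\lambda(\beta)}{1-\beta},\qquad \psi(t):=\int\min\Big\{1,\frac t{1-\beta}\Big\}d\lambda(\beta)=\int_{1-t}^1\varphi(u)\,du,$$

for $u\in[0,1)$ and $t\in[0,1]$. The function $\psi$ is continuous, concave, and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. In particular, $\psi(t)/t$ is nonincreasing. For every event $A$ we have $\mathcal R(1_A)=\psi(\mathbb P(A))$.

For $x\ge0$ and an integrable $Z\ge0$, let

$$\pi_Z(x):=E[(Z-x)_+],\qquad \Pi(x):=\int_0^1(\varphi(u)-x)_+\,du=\max_{0\le t\le1}\{\psi(t)-xt\}.$$

For $1\le p<\infty$, the *risk envelope* in $\mathcal L^p$ is the closed convex set

$$\mathcal Q^p:=\{Q\in\mathcal L^p\mid E[XQ]\le\mathcal R(X)\text{ for all }X\in\mathcal L^\infty\}.$$

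A *decomposition* of $Q$ is a jointly measurable function $q$ on $[0,1)\times\Omega$ such that

$$0\le q(\beta,\omega)\le\frac1{1-\beta},\qquad E[q(\beta)]=1\ \ \lambda\text{-a.e.},\qquad Q=\int q(\beta)\,d\lambda(\beta)\ \text{ a.s.}$$

The next result is known [5]. It is reproved along the way.

**2.1 Proposition** (descriptions of the envelope). *For $Q\in\mathcal L^1$, the following are equivalent:*

(a) $Q\in\mathcal Q^1$;

(b) *$Q\ge0$, $E[Q]=1$, and $\pi_Q\le\Pi$;*

(c) *$Q$ has a decomposition.*

**Proof.** Assume (a). Testing with constants and with $-1_A$ gives $E[Q]=1$ and $Q\ge0$. With $A=\{Q>x\}$,

$$\pi_Q(x)=E[Q1_A]-x\mathbb P(A)\le\psi(\mathbb P(A))-x\mathbb P(A)\le\Pi(x).$$

Theorem 3.2 below shows that (b) implies (c). Under (c), Fubini's theorem gives

$$E[XQ]=\int E[Xq(\beta)]\,d\lambda(\beta)\le\mathcal R(X)\tag{3}$$

for every $X\in\mathcal L^1$ with $E[|X|Q]<\infty$, and (a) follows. $\square$

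By (3), the test variables in the definition of $\mathcal Q^2$ may range over all of $\mathcal L^2$. Thus $\mathcal Q^2$ is the envelope studied in [12].

**2.2 Definition** (symmetric norms and costs). *A symmetric norm is a lower semicontinuous sublinear functional $N:\mathcal L^1\to[0,\infty]$, with $0<N(1)<\infty$, such that $N(Z)\le N(Z')$ whenever $\pi_{|Z|}\le\pi_{|Z'|}$. The cost of a decomposition $q$ and the least cost of $Q$ are*

$$c_N(q):=\int N(q(\beta))\,d\lambda(\beta),\qquad C_N(Q):=\inf\{c_N(q)\mid q\text{ is a decomposition of }Q\}.$$

Examples include the $\mathcal L^p$, Orlicz, Lorentz, and Marcinkiewicz norms [2], and maxima of positive multiples of superquantiles of $|Z|$. For $N=\|\cdot\|_p$ we write $C_p$.

Since $N$ is a supremum of continuous linear functionals on $\mathcal L^1$, it satisfies Minkowski's inequality

$$N\Big(\int Z_y\,d\mu(y)\Big)\le\int N(Z_y)\,d\mu(y)\tag{4}$$

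for every jointly measurable family $Z_y\ge0$ with $\int E[Z_y]\,d\mu(y)<\infty$.

Let $\mathcal I^p$ be the set of Bochner integrals in $\mathcal L^p$ of selections $q(\beta)\in\mathcal Q_\beta$. Strongly measurable selections are exactly those with jointly measurable versions, and their Bochner integrals can be computed pointwise [6, Section III.11]. Hence

$$\mathcal I^p=\{Q\in\mathcal Q^p\mid C_p(Q)<\infty\},$$

and (1) is $\operatorname{cl}\mathcal I^2$.

We also need to index the levels $\beta$ by heights. Put $M':=\sup\varphi\in[1,\infty]$, and for $0\le y<M'$ let

$$s(y):=m\{\varphi>y\}>0,\qquad b(y):=1-s(y).$$

Then $\Pi(x)=\int_x^{M'}s(y)\,dy$ for $0\le x\le M'$. The function $b$ is the generalized inverse of $\varphi$, so it carries Lebesgue measure to $(1-\beta)^{-1}d\lambda(\beta)$. Consequently, for Borel $k\ge0$,

$$\int_0^{M'}k(b(y))\,s(y)\,dy=\int k(\beta)\,d\lambda(\beta).\tag{5}$$

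## 3 Dualization Through Slicing

Fix $Q$ satisfying condition (b) of Proposition 2.1. Write $\pi=\pi_Q$ and $M=\operatorname{ess\,sup}Q$, so that $M\le M'$. The functions $\pi$ and $\Pi$ decrease continuously and strictly from 1 to 0 on $[0,M]$ and $[0,M']$, respectively, with value 0 at an infinite endpoint. Therefore

$$T:=\Pi^{-1}\circ\pi$$

is an increasing homeomorphism of $[0,M]$ onto $[0,M']$, and $T(x)\ge x$. The *contact set*

$$\Gamma:=\{x\in[0,M)\mid T(x)=x\}=\{x\in[0,M)\mid\pi(x)=\Pi(x)\}$$

contains 0. Its complement in $[0,M)$ is a countable union of disjoint open intervals.

In each such interval $(a,a')$, choose any point $x_0$ and form its orbit $x_{n+1}=T(x_n)$, for negative as well as positive $n$. Stop the forward iteration if it reaches or passes $M$, which can happen only when $a'=M$. Since $T$ has no fixed point in $(a,a')$, the backward orbit decreases to $a$, and the forward orbit increases to $a'$ unless it stops. Hence the intervals

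$$[x_n,\min\{x_{n+1},M\}),\qquad x_n<M,\tag{6}$$

partition $(a,a')$. All of them are bounded.

**3.1 Definition** (slicing). *A slicing of $Q$ is the family $\mathcal J$ of all intervals (6), for some choice of starting points. For $J=[c,d)\in\mathcal J$, the corresponding slice is*

$$Q_J:=\min\{(Q-c)_+,\,d-c\}=\int_J1_{\{Q>x\}}\,dx.$$

*For a symmetric norm $N$, put*

$$S_N(Q):=\int_\Gamma N(1_{\{Q>x\}})\,dx+\sum_{J\in\mathcal J}N(Q_J).$$

**3.2 Theorem** (one decomposition for all symmetric norms). *Let $Q\ge0$ satisfy $E[Q]=1$ and $\pi_Q\le\Pi$, and fix any slicing of $Q$. There is a decomposition $q^\circ$ of $Q$ such that, for every symmetric norm $N$,*

$$\tfrac12S_N(Q)\le C_N(Q)\le c_N(q^\circ)\le S_N(Q).\tag{7}$$

*Infinite values are allowed. In particular, $c_N(q^\circ)\le2c_N(q)$ for every decomposition $q$ of $Q$ and every symmetric norm $N$.*

**Proof.** We first construct $q^\circ$. For $x\in[0,M)$, let

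$$H_x:=\begin{cases}1_{\{Q>x\}}&\text{if }x\in\Gamma,\\ Q_J/m(J)&\text{if }x\in J\in\mathcal J,\end{cases}\qquad\sigma(x):=E[H_x].$$

Then

$$0\le H_x\le1,\qquad\int_0^MH_x\,dx=Q,\qquad\int_0^MN(H_x)\,dx=S_N(Q).$$

The function $\sigma$ is obtained by averaging $\mathbb P(Q>x)$ over each $J\in\mathcal J$. It is therefore positive and nonincreasing, and $\int_x^M\sigma=\pi(x)$ whenever $x$ belongs to $\Gamma$ or is the left endpoint of some $J$. If $x\in J=[c,d)$, then $x<T(c)$, and so

$$\int_x^M\sigma\le\pi(c)=\Pi(T(c))\le\Pi(x).$$

Both $\sigma$ and $s$ have total integral one. We conclude that $\int_0^x\sigma\ge\int_0^xs$ for all $x\in[0,M)$.

Let $F$ and $G$, defined on $[0,1)$, be the inverses of $x\mapsto\int_0^x\sigma$ and $y\mapsto\int_0^ys$. Then $F\le G$. Moreover, $F(v)=\int_0^vf$ and $G(v)=\int_0^vg$, where

$$f(v):=\frac1{\sigma(F(v))},\qquad g(v):=\frac1{s(G(v))}$$

are nondecreasing. The random variables $Y_v:=f(v)H_{F(v)}$ satisfy

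$$0\le Y_v\le f(v),\qquad E[Y_v]=1,\qquad\int_0^1Y_v\,dv=Q,\qquad\int_0^1N(Y_v)\,dv=S_N(Q).\tag{8}$$

Lemma A.1 provides, on an auxiliary space, uniformly distributed $V$ and $V'$ with $E[f(V')\mid V]\le g(V)$. By (5), the variable $b(G(V))$ has law $\lambda$. Also $g(V)=1/(1-b(G(V)))$. Let $\kappa(\beta,\cdot)$ be the conditional law of $V'$ given $b(G(V))=\beta$. Then

$$\int f(v)\,\kappa(\beta,dv)\le\frac1{1-\beta}\quad\lambda\text{-a.e.},\qquad\int\kappa(\beta,\cdot)\,d\lambda(\beta)=m.$$

Define

$$q^\circ(\beta):=\int Y_v\,\kappa(\beta,dv),$$

with $q^\circ(\beta):=1$ on the exceptional null set. By (8), this is a decomposition of $Q$. It does not depend on $N$, and (4) and (8) give $c_N(q^\circ)\le S_N(Q)$.

We turn to the lower bound. Let $q$ be any decomposition of $Q$, and put $h_y:=s(y)q(b(y))$ for $0\le y<M'$. Then $0\le h_y\le1$, and (5) gives

$$E[h_y]=s(y)\ \text{ a.e.},\qquad Q=\int_0^{M'}h_y\,dy,\qquad c_N(q)=\int_0^{M'}N(h_y)\,dy.\tag{9}$$

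Consider first a slice, with $J=[c,d)$. Define

$$W_J:=[c,T(d)),\qquad B:=\int_{W_J}h_y\,dy,\qquad D:=\int_{T(d)}^{M'}h_y\,dy.$$

We have $Q\le c+B+D$ and $E[D]=\Pi(T(d))=\pi(d)$. For $x\ge0$, taking expectations in $(Q-c-x)_+\le(B-x)_++D$ yields

$$\pi_B(x)\ge\big(\pi(c+x)-\pi(d)\big)_+=\pi_{Q_J}(x).$$

Consequently,

$$N(Q_J)\le N(B)\le\int_{W_J}N(h_y)\,dy.\tag{10}$$

For the interval (6), the window $W_J$ is $[x_n,x_{n+2})$ if $x_{n+1}<M$, and $[x_n,M')$ otherwise. Within one orbit, windows whose indices have the same parity are thus disjoint. All windows coming from $(a,a')$ lie in $(a,T(a'))$, and $T(a')=a'$ unless $a'=M$. It follows that the windows miss $\Gamma$ and that no point belongs to more than two of them. Summing (10), we obtain

$$\sum_{J\in\mathcal J}N(Q_J)\le2\int_{[0,M')\setminus\Gamma}N(h_y)\,dy.\tag{11}$$

Next let $x\in\Gamma$. The inequality $(Q-x)_+\le\int_x^{M'}h_y\,dy$ holds almost surely, and its two sides have the same expectation $\pi(x)=\Pi(x)$. It is therefore an equality, which means that

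$$\min\{Q,x\}=\int_0^xh_y\,dy\quad\text{a.s.}$$

Apply this on a countable dense subset of $\Gamma$. By continuity, for almost every $\omega$ the identity holds for all $x\in\Gamma$. Two Lipschitz functions that agree on a set have the same derivative almost everywhere on that set. By Fubini's theorem, $h_x=1_{\{Q>x\}}$ a.s. for almost every $x\in\Gamma$. Hence

$$\int_\Gamma N(1_{\{Q>x\}})\,dx=\int_\Gamma N(h_y)\,dy.$$

Together with (9) and (11), this gives $S_N(Q)\le2c_N(q)$. $\square$

The theorem tells exactly which elements of (1) are present before the closure is taken.

**3.3 Corollary** (membership test). *Let $1\le p<\infty$ and $Q\in\mathcal Q^1$, and fix any slicing of $Q$. Then $Q\in\mathcal I^p$ if and only if*

$$\int_\Gamma\mathbb P(Q>x)^{1/p}\,dx+\sum_{J\in\mathcal J}\|Q_J\|_p<\infty.$$

*Moreover, $\mathcal Q^p=\operatorname{cl}\mathcal I^p$, and*

$$C_p(Q)\le\int_0^\infty\mathbb P(Q>x)^{1/p}\,dx.\tag{12}$$

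**Proof.** The test is (7) for $N=\|\cdot\|_p$; by (4), finite cost forces $Q\in\mathcal L^p$. Applying (4) to each slice gives (12). In particular, bounded elements of $\mathcal Q^p$ belong to $\mathcal I^p$.

Given $Q\in\mathcal Q^p$, replace it on $\{Q\ge k\}$ by its conditional mean on that event. The result is bounded, and it satisfies Proposition 2.1(b) by Jensen's inequality. Its distance from $Q$ is at most $2\|Q1_{\{Q\ge k\}}\|_p$, which tends to zero. $\square$

For $p=2$, the closure formula in the corollary is (1). The next result, proved in the Appendix, shows that the factor in Theorem 3.2 cannot be lowered by any other construction.

**3.4 Proposition** (sharpness). *For every $\varepsilon>0$, there exist a finite probability space, a finitely supported $\lambda$, an element $Q\in\mathcal Q^1$, and finitely many symmetric norms with the following property. Every decomposition $q$ of $Q$ satisfies $c_N(q)>(2-\varepsilon)C_N(Q)$ for at least one of these norms.*

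## 4 Applications to Closure, Compactness, and Risk Identifiers

### 4.1 Closure and Weak Compactness

Let $1<p<\infty$ and $1/p+1/p'=1$. The probability space enters the criteria only through the set $\{\mathbb P(A)\mid A\in\mathcal F\}$, which is closed by a theorem of Halmos [8]. Define

$$r_0:=1,\qquad r_{k+1}:=\max\{\mathbb P(A)\mid A\in\mathcal F,\ \mathbb P(A)\le r_k/4\},\qquad e_k:=\psi(r_k)\,r_k^{-1/p'},$$

with $e_k:=0$ if $r_k=0$. On a nonatomic space, $r_k=4^{-k}$.

**4.1 Theorem** (exact criteria). *For $1<p<\infty$, every probability space, and every weighting measure $\lambda$ on $[0,1)$, the following hold.*

(i) *If $\sum_ke_k<\infty$, then $\mathcal I^p=\mathcal Q^p$, and $C_p(Q)\le4\sum_ke_k$ for all $Q\in\mathcal Q^p$.*

(ii) *If $\sum_ke_k=\infty$, then $\mathcal I^p$ is meagre in $\mathcal Q^p$ for the norm topology. In particular, it is not closed.*

(iii) *$\mathcal Q^p$ is weakly compact if and only if $\sum_ke_k^p<\infty$.*

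**Proof.** *Step 1: upper bounds.* For $r_k>0$, put $y_k:=4\psi(r_k)/r_k$. Let $Q\in\mathcal Q^1$ and $x>y_k$, and write $r=\mathbb P(Q>x)$. Then $xr\le\psi(r)$. If $r>0$, this gives

$$\frac{\psi(r)}r>y_k\ge\frac{\psi(r_k/4)}{r_k/4},$$

so $r<r_k/4$. In every case, $r\le r_{k+1}$.

Thus $\mathbb P(Q>x)\le r_k$ on $(y_{k-1},y_k]$, where $y_{-1}:=0$, and $\mathbb P(Q>x)=0$ if $x$ exceeds every $y_k$. It follows that

$$\int_0^\infty\mathbb P(Q>x)^{1/p}dx\le\sum_kr_k^{1/p}y_k=4\sum_ke_k,\qquad\|Q\|_p^p\le\sum_kr_ky_k^p=4^p\sum_ke_k^p.$$

The first estimate and (12) prove (i). The second proves sufficiency in (iii), since $\mathcal L^p$ is reflexive and $\mathcal Q^p$ is closed and convex. For the remaining assertions, we may assume that all $r_k$ are positive.

*Step 2: test elements.* Choose events $B_k$ of probability $r_k$, with $B_0=\Omega$. Put $A_k:=\bigcup_{j\ge k}B_j$ and $t_k:=\mathbb P(A_k)$. Then

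$$r_k\le t_k\le\tfrac43r_k,\qquad t_{k+1}\le t_k/3.$$

The numbers $\tilde e_k:=\psi(t_k)t_k^{-1/p'}$ lie between $\frac34e_k$ and $\frac43e_k$. Define linear functionals

$$\ell_k(Z):=t_k^{-1/p'}E[Z1_{A_k}],$$

which satisfy $|\ell_k(Z)|\le\|Z\|_p$ by Hölder's inequality.

Let $I$ be a set of indices containing 0. Let $K\le\psi$ be a continuous, concave, nondecreasing function on $[0,1]$, with $K(0)=0$ and $K(1)=1$, that is affine between consecutive points of $\{0\}\cup\{t_k\mid k\in I\}$. For consecutive $k<k'$ in $I$, let $Z_K$ equal the slope of $K$ on $(t_{k'},t_k)$ throughout $A_k\setminus A_{k'}$. If $I$ has a largest element $k$, let $Z_K=K(t_k)/t_k$ on $A_k$.

Then $Z_K\ge0$, $E[Z_K]=1$, and $\pi_{Z_K}(x)=\max_t\{K(t)-xt\}\le\Pi(x)$. Hence $Z_K\in\mathcal Q^1$. The slope immediately to the left of $t_k$ is at most $K(t_k)/t_k$, so

$$\ell_k(Z_K)=K(t_k)t_k^{-1/p'}\quad(k\in I),\qquad\|Z_K\|_p^p\le\sum_{k\in I}\ell_k(Z_K)^p.\tag{13}$$

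Take $I=\{0,\dots,n\}$ and let $K$ interpolate $\psi$. The intervals $(t_k/3,t_k]$ are disjoint, so Hardy's inequality [2] gives

$$\frac23\sum_{k=0}^n\tilde e_k^{\,p}\le\int_0^1\Big(\frac{K(t)}t\Big)^pdt\le(p')^p\|Z_K\|_p^p.$$

Thus $\mathcal Q^p$ is unbounded when $\sum_ke_k^p=\infty$. This completes (iii).

*Step 3: a reduction for (ii).* Assume that $\sum_k\tilde e_k=\infty$. Let $\mathcal C_n$ be the closure of $\{Q\in\mathcal Q^p\mid C_p(Q)\le n\}$. We claim that there is a constant $c_0$ such that, for every $n$ and $\varepsilon\in(0,1)$,

$$\text{some }Z\in\mathcal Q^p\text{ has }\|Z\|_p\le c_0\text{ and no }Q\in\mathcal C_n\text{ satisfies }Q\ge\varepsilon Z.\tag{14}$$

Granting this, take any $Q_0\in\mathcal Q^p$. The point $(1-\varepsilon)Q_0+\varepsilon Z$ lies in $\mathcal Q^p\setminus\mathcal C_n$, within distance $\varepsilon(\|Q_0\|_p+c_0)$ of $Q_0$. So each $\mathcal C_n$ is nowhere dense in $\mathcal Q^p$, and $\mathcal I^p\subset\bigcup_n\mathcal C_n$ is meagre. By Baire's theorem, $\mathcal I^p\ne\mathcal Q^p$. Since $\mathcal I^p$ is dense, it is not closed.

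To prove (14), let $q$ decompose $Q$, and let $0<\theta<\theta'\le1$. Split the integral over $\beta$ into three ranges, and use $E[q(\beta)1_{A_k}]\le\min\{1,t_k/(1-\beta)\}$ on the outer two. This gives

$$\ell_k(Q)\le\int_{\{\theta<1-\beta\le\theta'\}}\|q(\beta)\|_p\,d\lambda(\beta)+t_k^{-1/p'}\psi(\theta)+t_k^{1/p}\frac{\psi(\theta')}{\theta'}.\tag{15}$$

*Step 4: the case $\tilde e_k\to0$.* Let $\bar e:=\max_k\tilde e_k$. Choose an integer $L\ge1$ with $3^{-L/p'}+3^{-L/p}\le\varepsilon/2$. For $k\ge L$, apply (15) with $\theta=t_{k+L}$ and $\theta'=t_{k-L}$. Its last two terms total at most

$$3^{-L/p'}\tilde e_{k+L}+3^{-L/p}\tilde e_{k-L}.$$

Each $\beta$ occurs in at most $2L$ of the integration ranges. Summing over a finite interval $I'$ of integers $k\ge L$, we get

$$\sum_{k\in I'}\ell_k(Q)\le2Ln+\frac\varepsilon2\Big(\sum_{k\in I'}\tilde e_k+L\bar e\Big).\tag{16}$$

This holds first when $C_p(Q)\le n$, and then on all of $\mathcal C_n$ by continuity.

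Since $\tilde e_k\to0$ and $\sum_k\tilde e_k=\infty$, we can choose $I'$ with

$$\sum_{k\in I'}\tilde e_k>\frac{4Ln}\varepsilon+L\bar e,\qquad\sum_{k\in I'}\tilde e_k^{\,p}\le1.$$

Indeed, start sufficiently far out and stop as soon as the first inequality holds; the second then follows because $p>1$. Let $K$ interpolate $\psi$ for $I=\{0\}\cup I'$. By (13), $\|Z_K\|_p^p\le2$. Any $Q\ge\varepsilon Z_K$ has $\ell_k(Q)\ge\varepsilon\tilde e_k$ for $k\in I'$, which violates (16). This proves (14) in the present case.

*Step 5: the remaining case.* There is now a $\delta\in(0,1]$ with $\tilde e_k\ge\delta$ for infinitely many $k$. Start with $k_0=0$ and $\tau_0=\mu_0=\theta_0=1$. For $j\ge1$, choose $k_j>k_{j-1}$ with $\tilde e_{k_j}\ge\delta$, so large that

$$\tau_j:=t_{k_j},\qquad\mu_j:=\frac\delta j\,\tau_j^{1/p'}$$

satisfy

$$\mu_j\le\frac{\mu_{j-1}}2,\qquad\frac{\mu_j}{\tau_j}\ge2\,\frac{\mu_{j-1}}{\tau_{j-1}},\qquad\frac{\tau_j^{1/p}}{\theta_{j-1}}\le j^{-2}.$$

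Then choose $\theta_j\in(0,\theta_{j-1})$ with $\tau_j^{-1/p'}\psi(\theta_j)\le j^{-2}$.

Let $K$ interpolate the values $K(\tau_j)=\mu_j$, with $K(0)=0$. Its slope on $(\tau_{j+1},\tau_j)$ lies in $[\mu_j/(2\tau_j),\,\mu_j/\tau_j]$, so the slopes are nondecreasing in $j$ and $K$ is concave. Also $K\le\psi$, because $\mu_j\le\psi(\tau_j)$ and $\psi$ is concave. By (13),

$$\ell_{k_j}(Z_K)=\frac\delta j\quad(j\ge1),\qquad\|Z_K\|_p^p\le1+\sum_{j\ge1}j^{-p}<\infty.$$

Apply (15) with $k=k_j$, $\theta=\theta_j$, and $\theta'=\theta_{j-1}$. The integration ranges are disjoint. For every $i$ and every $Q\in\mathcal C_n$, we therefore have

$$\sum_{j=1}^i\ell_{k_j}(Q)\le n+2\sum_{j\ge1}j^{-2}.$$

If $Q\ge\varepsilon Z_K$, the left side is at least $\varepsilon\delta\sum_{j\le i}1/j$, which is unbounded in $i$. This proves (14). $\square$

On most spaces met in practice, the series can be replaced by integrals.

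**4.2 Corollary** (integral form of the criteria). *Let $1<p<\infty$. Suppose that all $r_k$ are positive and $\inf_kr_{k+1}/r_k>0$, as is the case whenever $\mathbb P$ is not purely atomic. Then*

$$\mathcal I^p\text{ is closed}\iff\int(1-\beta)^{-1/p'}d\lambda(\beta)<\infty,$$

$$\mathcal Q^p\text{ is weakly compact}\iff\int_0^1\varphi(u)^p\,du<\infty.$$

*The implications from right to left hold on every probability space.*

**Proof.** If $\mathbb P$ is not purely atomic, its range contains an interval $[0,c]$ with $c>0$. Then all $r_k$ are positive and $r_{k+1}=r_k/4$ eventually.

By the definition of $\psi$,

$$\sum_ke_k=\int\sum_{k:\,r_k>0}\min\Big\{r_k^{-1/p'},\frac{r_k^{1/p}}{1-\beta}\Big\}\,d\lambda(\beta).$$

Two geometric series bound the inner sum by a constant times $(1-\beta)^{-1/p'}$. Under the stated hypothesis, the term with $r_{k+1}<1-\beta\le r_k$ gives a matching lower bound.

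Similarly, monotonicity of $\psi(t)/t$ bounds $\sum_ke_k^p$ by a constant times $\int_0^1(\psi(t)/t)^pdt$, and the hypothesis gives a reverse bound. This integral is finite exactly when $\int_0^1\varphi^p<\infty$, by Hardy's inequality and $\psi(t)/t\ge\varphi(1-t)$. $\square$

For nonatomic spaces, the compactness assertion is already implicit in [11, 13]. Two examples with $p=2$ show how the criteria differ from each other and from (2).

First, on a nonatomic space, let $d\lambda(\beta)$ be proportional to

$$(1-\beta)^{-1/2}\Big(\log\frac e{1-\beta}\Big)^{-\gamma}d\beta.$$

Then $\varphi(1-t)$ is of order $t^{-1/2}(\log(e/t))^{-\gamma}$ as $t\searrow0$. The envelope is weakly compact exactly when $\gamma>1/2$, whereas the closure is superfluous exactly when $\gamma>1$. For $1/2<\gamma\le1$, the risk measure is finite on $\mathcal L^2$, and yet a generic element of its envelope has no Bochner integrable decomposition.

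Second, let $\Omega=\{0,1,2,\dots\}$, with $\mathbb P(\{j\})=a_j:=16^{-j^2}$ for $j\ge1$. Let $\lambda$ put mass $2^{-j}a_j^{1/2}$ at $1-(a_ja_{j+1})^{1/2}$ for each $j\ge1$, and its remaining mass at 0. For $k\ge1$ we have $r_k\in[a_k,2a_k]$ and

$$\frac{\psi(a_k)}{a_k^{1/2}}\le\sum_{j\ge k}2^{-j}\Big(\frac{a_j}{a_k}\Big)^{1/2}+a_k^{1/2}+\sum_{1\le j<k}2^{-j}\Big(\frac{a_k}{a_{j+1}}\Big)^{1/2}=O(2^{-k}).$$

Thus the closure is superfluous and the envelope is weakly compact. Nevertheless (2) fails, since its integral is at least $\sum_j2^{-j}(a_j/a_{j+1})^{1/4}=\infty$.

### 4.2 Risk Identifiers

Let $p=2$ and $X\in\mathcal L^2$. A *risk identifier* at $X$ is a $Q\in\mathcal Q^2$ with $E[XQ]=\mathcal R(X)$. Write $\mathcal Q_\beta^X$ for the set of maximizers of $E[XQ]$ over $\mathcal Q_\beta$. In [12, Theorem 3.6], the identifiers are described under (2) as the closure of the Bochner integral of these sets.

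**4.3 Corollary** (identifiers without closure). *Let $X\in\mathcal L^2$ and $Q\in\mathcal Q^2$. Then $Q$ is a risk identifier at $X$ if and only if some, equivalently every, decomposition of $Q$ has $q(\beta)\in\mathcal Q_\beta^X$ for $\lambda$-a.e. $\beta$.*

*A risk identifier is the Bochner integral in $\mathcal L^2$ of such a selection exactly when it passes the test in Corollary 3.3 with $p=2$. All risk identifiers pass this test if $\sum_ke_k<\infty$.*

**Proof.** For every decomposition $q$, (3) gives

$$\mathcal R(X)-E[XQ]=\int\big(\bar q_X(\beta)-E[Xq(\beta)]\big)\,d\lambda(\beta),$$

with a nonnegative integrand. This proves the first assertion. The others follow from Corollary 3.3 and Theorem 4.1(i). $\square$

## A Appendix

The following lemma uses the inverse transform coupling of Jourdain and Margheriti [9]. We include a proof because $f$ and $g$ need not be integrable near 1.

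**A.1 Lemma** (coupling). *Let $f,g:(0,1)\to(0,\infty)$ be nondecreasing, with $\int_0^vf\le\int_0^vg$ for all $v<1$. Then there are random variables $V$ and $V'$, each uniform on $(0,1)$, such that $E[f(V')\mid V]\le g(V)$.*

**Proof.** Put

$$\Psi_+(v):=\int_0^v(g-f)_+,\qquad\Psi_-(v):=\int_0^v(f-g)_+,$$

so that $\Psi_-\le\Psi_+$. For $0<r<\sup\Psi_-$, let $v_r$ and $w_r$ be the first points at which $\Psi_+$ and $\Psi_-$, respectively, equal $r$. Then $v_r\le w_r$.

The image of $dr$ under $r\mapsto w_r$ is $(f-g)_+\,dm$. Its image under $r\mapsto v_r$ is at most $(g-f)_+\,dm$. Hence, for almost every $r$,

$$f(v_r)<g(v_r)\le g(w_r)<f(w_r).$$

In particular, $\Delta_r:=f(w_r)-f(v_r)$ is at least as large as both $(g-f)(v_r)$ and $(f-g)(w_r)$.

Consider the symmetric measure

$$\nu:=\int\big(\delta_{(v_r,w_r)}+\delta_{(w_r,v_r)}\big)\frac{dr}{\Delta_r}.$$

By the preceding bounds, its first marginal $\nu_1$ satisfies, for every Borel set $D$,

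$$\nu_1(D)\le m(D\cap\{g>f\})+m(D\cap\{f>g\})\le m(D).$$

Adding the measure $m-\nu_1$ on the diagonal produces the law of a pair $(V,V')$ with uniform marginals. For every Borel set $D$ bounded away from 1,

$$E\big[(f(V')-f(V))1_D(V)\big]=\int1_D(v_r)\,dr-\int1_D(w_r)\,dr\le\int_D(g-f)\,dm.$$

This is the desired conditional inequality. $\square$

**Proof of Proposition 3.4.** Fix $n\ge1$ and let $a$ be large. Terms written $o(1)$ tend to zero as $a\to\infty$, uniformly over decompositions. For $1\le i\le2n+1$ and $1\le j\le3n+1$, put

$$x_i:=a^{2i},\qquad\mu_i:=a^{-2i-2n-1},\qquad y_j:=a^{2j+1},\qquad\lambda_j:=a^{-2j}.$$

Let $\lambda$ have mass $\lambda_j$ at $\beta_j:=1-\lambda_j/y_j$, and the remaining mass $\lambda_0$ at $\beta_0:=0$. Set $y_0:=\lambda_0$. Let $\Omega$ consist of atoms $A_i$ of probability $u_i:=\mu_i/x_i$, together with one further atom. Define

$$Q:=1+\sum_i(x_i1_{A_i}-\mu_i).$$

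In terms of $w_j=\lambda_jq(\beta_j)$, a decomposition of $Q$ is a family with

$$0\le w_j\le y_j,\qquad E[w_j]=\lambda_j,\qquad\sum_{j\ge0}w_j=Q,$$

and its cost is $\sum_jN(w_j)$. For any assignment $\iota(i)\in\{i,\dots,i+n\}$, the family

$$w_j:=\lambda_j+\sum_{i:\,\iota(i)=j}(x_i1_{A_i}-\mu_i)\tag{17}$$

is a decomposition when $a$ is large. Indeed, $\iota(i)=j$ implies $\mu_i\le\lambda_j/a$ and $x_i\le y_j/a$. In particular, $Q\in\mathcal Q^1$.

For $1\le c\le n+1$, define the symmetric norm

$$N_c(Z):=\max_{c\le i\le c+n}\frac{\bar q_{|Z|}(1-u_i)}{x_i}.$$

We have $N_c(1)=o(1)$. For $Z=x_{i'}1_{A_{i'}}$, the $i$th ratio equals $\min\{x_{i'}/x_i,\ \mu_{i'}/\mu_i\}$. This is 1 if $i=i'$ and at most $a^{-2}$ otherwise. Use (17) with $\iota(i)=c+n$ for $c\le i\le c+n$ and $\iota(i)=i$ for all other $i$. It follows that

$$C_{N_c}(Q)\le1+o(1).\tag{18}$$

Now take an arbitrary decomposition, and put $P_i(j):=E[w_j1_{A_i}]/\mu_i$. Then $\sum_jP_i(j)\ge1$. For $j<i$ we have $P_i(j)\le y_j/x_i\le1/a$, and for $j>i+n$ we have $P_i(j)\le\lambda_j/\mu_i\le1/a$. Hence

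$$\sum_{j=i}^{i+n}P_i(j)\ge1-o(1).$$

Also $N_c(w_j)\ge P_i(j)$ whenever $c\le i\le c+n$.

Let $\Theta$ be the largest of the costs of this decomposition under $N_1,\dots,N_{n+1}$. Using $N_c$, we find

$$\Theta\ge\sum_{j=c}^{c+n-1}P_c(j)+\sum_{j=c+n}^{c+2n}P_{c+n}(j)\ge2-P_c(c+n)-o(1).$$

Using $N_1$, we find

$$\Theta\ge\sum_{c=1}^{n+1}P_c(c+n).$$

Adding these $n+2$ inequalities gives $(n+2)\Theta\ge2(n+1)-o(1)$. In view of (18), the proposition follows by taking first $n$ and then $a$ sufficiently large. $\square$
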